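# The communication complexity of finding the solution of a dominance-solvable game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players who know only their own payoffs need $\Theta(n\log n)$ bits to decide deterministically whether an $n\times n$ game is solvable by iterated strict dominance. This holds whether the payoffs are binary or arbitrary. We ask how much they must communicate to *find* the solution of a solvable game, which is the task that a learning algorithm faces.

The answer is governed by the number $k$ of payoff values. For every fixed $k\ge3$, we show that the randomized communication complexity is
$$\Theta\!\left(\frac{(\log n)^{k-1}}{(\log\log n)^{k-3}}\right).$$
The optimal number of rounds of play is smaller by a factor $\Theta(\log n)$, and it is achieved with one player simply best-responding. Polylogarithmic communication also suffices deterministically. With unrestricted payoffs, the randomized complexity is $\Theta(n)$.

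## 1. Background

Iterated strict dominance is among the least controversial ways to solve a game. A player discards a strategy when another does strictly better against everything the opponent might still play. If repeating this leaves one strategy for each player, the game is *dominance solvable*. Such games are a standard test for learning algorithms. Broad classes of adaptive processes converge in them (Milgrom & Roberts, 1991), and repeated best responses reach the solution at least as fast as the eliminations do (see Nisan et al., 2011). The eliminations, however, can take on the order of $n$ rounds, even with payoffs 0 and 1.

Conitzer and Sandholm (2004) proposed communication complexity as a limit on the speed of every algorithm for learning in games. Among other results, they proved that deciding dominance solvability has deterministic complexity $\Theta(n\log n)$, and they remarked that payoff size plays no role in their bounds. The method has since given strong lower bounds for exact and approximate Nash equilibrium (Hart & Mansour, 2010; Babichenko & Rubinstein, 2017; Göös & Rubinstein, 2018).

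Later work on learning iterated dominance has concentrated on noisy payoff feedback. Wu et al. (2022) show that standard no-regret algorithms can need exponentially many rounds, and they give a polynomial-time alternative. Wang et al. (2023) obtain a sample bound linear in the length of the elimination process. In the communication model, an $\epsilon$-correlated equilibrium can be found with $(\log n)^{O(1/\epsilon)}$ bits (Peng & Rubinstein, 2024). But such an equilibrium may put no weight on the solution of a dominance-solvable game (Wu et al., 2022).

## 2. Our approach

We study the following question. The game is dominance solvable, and each player knows only her own payoffs. How many bits must the players exchange to name the solution?

For pure Nash equilibrium, finding is at least as hard as deciding existence, because a proposed equilibrium is easy to check. No such check is available for dominance solvability. In fact, in the solvable games that Conitzer and Sandholm use for their strict dominance lower bound, each player already knows her part of the solution: it is her only strategy that always pays 1. Their theorem therefore leaves the time to convergence undetermined. We know of no published sublinear upper bound or superlogarithmic lower bound for the search problem with a fixed number $k\geq 3$ of payoff values.

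We determine its randomized complexity up to a constant factor for every such $k$ (Theorems 2 and 3). Two values need only $O(\log n)$ bits, three need $\Theta(\log^2n)$, and each further value multiplies the cost by $\Theta(\log n/\log\log n)$. This has two consequences for learning.

1. Players can reach the solution exponentially faster than they can establish that the game has one. This is so even for deterministic protocols (Theorem 4).

2. The lower bound on learning time that communication complexity gives is attained by ordinary repeated play (Corollary 1). After the first round, one of the players only best-responds to the other's last action.

The upper bound rests on a simple observation. Suppose no row guarantees more than $h$ against some set of columns. Then a row eliminated before those columns cannot guarantee more than $h-1$, since its dominator does better. So a row that guarantees $h$ outlasts the earliest of those columns, and the row player can see this without knowing the elimination order. The lower bound uses nested searches that force the players to repeat this reasoning at every payoff level.

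## 3. Communication complexity

Logarithms are base 2, and $n$ and $N$ are sufficiently large. We write $[P]$ for the indicator of a statement $P$.

**Definition 1** *For a two-party search problem $f$, $D(f)$ is the least worst-case number of bits in a deterministic protocol whose transcript determines a correct answer. $R(f)$ is the corresponding quantity for public-coin protocols that are correct with probability at least $2/3$ on every permitted input.*

**Theorem 1 (Known)** *(a) Given sets $X,Y\subseteq\{1,\dots,n\}$ with $|X\cap Y|\le1$, one held by each party, deciding whether they intersect has randomized complexity $\Omega(n)$ (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). (b) Computing the intersection of two sets of size at most $n$, from any finite universe, has randomized complexity $O(n)$ (Brody et al., 2014).*

We also need to convert protocols into query algorithms. The next lemma is a field-valued version of the lifting theorems of Göös et al. (2017) and Chattopadhyay et al. (2021), and its proof follows their method. We include it because applying the Boolean versions bit by bit would lose factors of $\log\log n$.

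Let $Y$ be a set of $N$ indices and $F$ a field of characteristic 2 with $|F|\le N$. Let $\Lambda=F^d$ have size $M\ge N^{60}$. For $x,w\in\Lambda^Y$, define $g(x,w)\in F^Y$ by $g(x,w)_y=\langle x_y,w_y\rangle$.

**Lemma 1** *Let $\Pi$ be a deterministic protocol on $\Lambda^Y\times\Lambda^Y$ that sends at most $c\le N$ bits. There is a randomized algorithm that, on every $z\in F^Y$, reads at most $96c/\log M$ coordinates of $z$ in expectation, and whose output is within total variation distance $o(1)$ of the output of $\Pi$ on a uniform element of $g^{-1}(z)$.*

**Proof:** We may assume that the parties alternate, sending at most $2c$ bits. Call a random vector $X$ *$\gamma$-dense on $U$* if $\Pr[X_S=e]\le M^{-\gamma|S|}$ for all $S\subseteq U$ and all $e$.

The algorithm maintains the set $U$ of unread coordinates and a rectangle $A\times B$ consistent with the transcript so far. Let $X$ and $W$ be independent and uniform on $A$ and $B$. The invariant is:

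- Throughout $A\times B$, $g$ agrees with $z$ outside $U$.
- On $U$, the next speaker's vector is $0.4$-dense and the other party's is $0.9$-dense.

This holds initially. We describe a step in which the holder of $x$ speaks; the other case is symmetric.

*Estimates.* Fix a nontrivial additive character $\chi:F\to\{\pm1\}$. For nonempty $S\subseteq U$, $\alpha\in(F\setminus\{0\})^S$, $K\subseteq U\setminus S$ and $a\in\Lambda^K$, put
$$\phi_{S,\alpha,K,a}(x)=\mathbb E_W\Big([W_K=a]\,\chi\big(\textstyle\sum_{y\in S}\alpha_y\langle x_y,W_y\rangle\big)\Big).$$
As $x_S$ varies, the second factor runs through all characters of $\Lambda^S$. Parseval's identity and the density conditions give
$$\mathbb E_X\sum_a\phi_{S,\alpha,K,a}(X)^2\le M^{-0.4|S|}M^{|S|}M^{-0.9(|S|+|K|)}=M^{-0.3|S|-0.9|K|}.\tag{1}$$

Call $x$ *good* if $|\phi_{S,\alpha,K,a}(x)|\le N^{-5|S|}M^{-0.4|K|}$ for all $S,\alpha,K,a$. By Markov's inequality, a given triple $(S,\alpha,K)$ causes a violation with probability at most $N^{-8|S|-6|K|}$. There are at most $N^{2s+t}$ triples with $|S|=s$ and $|K|=t$. So $X$ is good with probability $1-O(N^{-6})$. For good $x$ and disjoint $I,K\subseteq U$, Fourier inversion gives
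$$\Big|\,|F|^{|I|}\Pr[W_K=a,\ g(x,W)_I=z_I]-\Pr[W_K=a]\,\Big|\le2N^{-3}M^{-0.4|K|}.\tag{2}$$
Fourier inversion, Cauchy–Schwarz and (1) with $K=\emptyset$ also give
$$\mathbb E_X\Big|\,|F|^{|U|}\Pr_W[g(X,W)=z]-1\Big|\le\sum_{s\ge1}N^{2s}M^{-0.15s}=O(N^{-7}).\tag{3}$$

*The step.* Split the good elements of $A$ into two classes according to the next bit. Partition each class as follows. While its remainder $A'$ is nonempty, choose an inclusion-maximal $I\subseteq U$ such that some value $e$ of $x_I$ occurs on at least a fraction $M^{-0.9|I|}$ of $A'$. (The empty set qualifies.) Cut off $\{x\in A':x_I=e\}$ as a part. By maximality, this part is $0.9$-dense on $U\setminus I$.

Now draw $x$ uniformly from $A$, and abort if it is not good. Otherwise replace $A$ by the part containing $x$, and read $z_I$ for that part's set $I$. Restrict $B$ to those $w$ with $\langle e_y,w_y\rangle=z_y$ for all $y\in I$, and remove $I$ from $U$. By (2), $B$ keeps at least a fraction $|F|^{-|I|}/2$ of its elements, and it is $0.4$-dense on the new $U$. This restores the invariant with the roles exchanged. At the end, the algorithm gives the output of $\Pi$.

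*Accuracy.* Consider an ideal process that draws one uniform $(x,w)\in g^{-1}(z)$ and uses it in place of all the fresh draws. Given the parts chosen so far, this pair is uniform on $(A\times B)\cap g^{-1}(z)$. By (3), its first component is within distance $O(N^{-7})$ of uniform on $A$. Summing over at most $2N$ steps, the two processes can be coupled so that they agree and do not abort, with probability $1-o(1)$. When it does not abort, the ideal process produces the true transcript.

*Number of reads.* Let
$$\Phi=\log\big(M^{|U|}\max_e\Pr[X_U=e]\big)+\log\big(M^{|U|}\max_e\Pr[W_U=e]\big).$$
This is nonnegative and initially zero. In a step, let $\rho=|A'|/|A|$, where $A'$ is the remainder from which the chosen part was cut. The part has relative size at least $\rho M^{-0.9|I|}$, and $x_I$ is constant on it. So the first term grows by at most $\log(1/\rho)-0.1|I|\log M$.

The second term grows by at most $|I|\log|F|+1$ when $B$ is restricted, and it does not grow when coordinates are dropped. Hence $\Phi$ grows by at most
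$$1+\log(1/\rho)-\tfrac1{12}|I|\log M.$$
In each class, the parts with $\rho\le u$ have total size at most $u|A|$. Thus $\Pr[\rho\le u]\le2u$, and $\mathbb E\log(1/\rho)<3$. Summing over the steps bounds the expected number of reads by $12\cdot4\cdot2c/\log M$. ■

## 4. Games with few payoff values

The row and column players have $n$ strategies each, and payoff functions $u_r$ and $u_c$. A game is *$k$-valued* if all payoffs lie in $\{0,\dots,k-1\}$. Dominance is by pure strategies, so only comparisons against a fixed opposing strategy matter. Our results therefore cover every game in which each player has at most $k$ distinct payoffs against each opposing strategy. Implied constants may depend on $k$, except in Theorem 4.

**Definition 2** *Let $\mathrm{Row}_0$ and $\mathrm{Col}_0$ contain all rows and all columns. A row $i$ belongs to $\mathrm{Row}_{t+1}$ if no row $i'$ has $u_r(i',j)>u_r(i,j)$ for all $j\in\mathrm{Col}_t$. Define $\mathrm{Col}_{t+1}$ symmetrically. The* depth *$\delta$ of a strategy is the supremum of the $t$ for which it belongs to its player's set. Strategies of infinite depth are* survivors. *The game is* solvable *if each player has exactly one survivor.*

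These sets are nonempty and decreasing. Allowing an eliminated row as the dominator changes nothing, because a maximal dominator is itself undominated.

**Definition 3** *The problem $surv_k$ is to find a surviving row and a surviving column of a $k$-valued game. The problem $sol_k$ is its restriction to solvable games.*

### 4.1. The upper bound

Let $\beta(i)$ be the column player's first best response to row $i$. Then $\delta(\beta(i))\ge\delta(i)$. Say that row $i$ is *behind* column $j$ if $\delta(i)$ is finite and $\delta(i)\le\delta(j)$. In that case, a single row beats $i$ against every column of depth at least $\delta(j)$. A row that is not behind $j$ has depth at least $\delta(j)$.

**Definition 4** *The* guarantee *of row $i$ on a nonempty set $J$ of columns is $\min_{j'\in J}u_r(i,j')$. The set $J$ is an* $h$-cap *for column $j$ if all its columns have depth at least $\delta(j)$ and every row has guarantee at most $h$ on it.*

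**Lemma 2** *(a) If $J$ is an $h$-cap for $j$, every row behind $j$ has guarantee at most $h-1$ on $J$.*

*(b) Let $J'$ be the union of an $(h+2)$-cap for $j_1$ and an $(h+2)$-cap for $j_2$. Any row with guarantee at least $h+2$ on $J'$ has depth at least $\max\{\delta(j_1),\delta(j_2)\}$. If there is no such row, then every row behind both $j_1$ and $j_2$ has guarantee at most $h$ on $J'$.*

**Proof:** For (a), some row beats the given one by at least 1 on every column of $J$, and that row has guarantee at most $h$.

For (b), part (a) shows that a row with guarantee at least $h+2$ is behind neither column. If there is no such row, then $J'$ is an $(h+1)$-cap for the shallower of the two columns, and (a) applies again. ■

Part (a) alone leads to a cost of $O(\log n)$ per payoff level. Part (b) saves a factor of $\log\log n$. The players cannot compare depths directly, but with (b) they can often find a column at least as deep as two given ones.

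**Theorem 2** *$D(surv_2)$ is $O(\log n)$. For fixed $k\ge3$, $R(surv_k)$ is $O\big((\log n)^{k-1}/(\log\log n)^{k-3}\big)$.*

**Proof:** The row player runs a recursive procedure $\mathrm{Cap}(r,j)$. It either returns a $(k-1-r)$-cap for $j$, or ends the entire search by *announcing* a row. Its only communication consists of requests for values of $\beta$, at $O(\log n)$ bits each. Set
$$\lambda=\lfloor\log n\rfloor+1,\qquad s=\lceil(\log n)^{1/4}\rceil,\qquad \ell=8\left(\left\lfloor\frac{\log n}{\log(s/3)}\right\rfloor+1\right).$$
Note that $\ell=\Theta(\log n/\log\log n)$.

*The procedure.* $\mathrm{Cap}(0,j)$ returns $\{j\}$. For $r\ge1$, let $h=k-1-r$. The call starts with $J=\mathrm{Cap}(r-1,j)$ and adds columns to $J$. At every moment, $H$ denotes the set of rows with guarantee at least $h+1$ on $J$. The call returns $J$ as soon as $H$ is empty.

If $r=1$, it repeats the following $8\lambda$ times: draw $i$ uniformly from $H$ and add $\beta(i)$ to $J$. If $H$ is still nonempty, it announces a row of $H$.

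If $r\ge2$, it uses *trials*. A trial proceeds as follows.

1. Draw $i_1,\dots,i_s$ independently and uniformly from the current $H$. Set $x=\beta(i_1)$.
2. For $a=2,\dots,s$, compute $J'=\mathrm{Cap}(r-2,x)\cup\mathrm{Cap}(r-2,\beta(i_a))$ and add it to $J$. If some row $i$ has guarantee at least $h+2$ on $J'$, replace $x$ by $\beta(i)$.
3. The final $x$ is the *result* of the trial.

A *stage* begins with $s$ trials. If they reduce $|H|$ to at most half its size at the start of the stage, the stage ends. Otherwise the stage is *long*: choose one of the $s$ trials uniformly, and add $\mathrm{Cap}(r-1,x)$ to $J$, where $x$ is that trial's result. The call performs stages until it has completed $\ell$ long ones. If $H$ is still nonempty, it announces a row of $H$.

*Returned sets are caps.* We use induction on $r$. The initial $J$ is an $(h+1)$-cap for $j$. By Lemma 2(a), no row of $H$ is behind $j$, so every drawn row has depth at least $\delta(j)$. By Lemma 2(b), the depth of $x$ never decreases during a trial. So every column added to $J$ has depth at least $\delta(j)$. When $H$ is empty, $J$ is therefore an $h$-cap for $j$.

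*Cost.* Let $T_r$ bound the number of requests in a call. There are at most $\ell+\lambda$ stages, so $T_0=0$, $T_1=8\lambda$, and
$$T_r\le(\ell+1)T_{r-1}+2s^2(\ell+\lambda)(T_{r-2}+1).$$
Here $s^2(\ell+\lambda)=O((\log n)^{3/2})=O(\ell^2)$. Induction gives $T_r=O(\ell^{r-1}\log n)$ for $r\ge1$. The total numbers of calls and stages are likewise polylogarithmic.

*Announced rows survive.* Fix a call, and order the rows by depth, breaking ties by index. We bound the probability that this call announces a non-survivor.

Suppose $r=1$. With probability at least $1/2$, at least half of $H$ lies at or below the drawn row $i$. If $i$ is not a survivor, all these rows are behind $\beta(i)$, and they leave $H$ by Lemma 2(a). If $i$ is a survivor, all non-survivors leave. After $\lambda$ such draws, no non-survivor remains. The error probability is thus $e^{-\Omega(\lambda)}$.

Suppose $r\ge2$. Call a trial *well drawn* if, in the set $H$ from which it draws, at least $|H|/10$ rows lie at or below $i_1$, and at most $3|H|/s$ rows lie above all the draws. Given the past, this has probability at least $0.9-e^{-3}>0.85$. So, except with probability $e^{-\Omega(s)}$, a stage has at most $s/4$ trials that are not well drawn.

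Call a trial *deep* if its result has depth at least $\max_a\delta(i_a)$. We claim that a well-drawn trial that is not deep removes at least a tenth of $H$. In such a trial, some $i_a$ is deeper than the result, and the result is at least as deep as $i_1$. In particular, $\delta(i_1)$ is finite. At step $a$ no row had guarantee at least $h+2$ on $J'$, since otherwise $x$ would have become at least as deep as $i_a$. Every row at or below $i_1$ was behind both $x$ and $\beta(i_a)$ at that step. These rows left $H$ by Lemma 2(b), which proves the claim.

Since $0.9^7<1/2$, a long stage contains at most six such trials. Outside the exceptional event above, at least $3s/4-6\ge s/2$ of its trials are both well drawn and deep. Say that the stage *succeeds* if it chooses one of these. The choice is made after the stage is known to be long, so this has conditional probability at least $1/2$.

In a successful stage, the final call removes from $H$ every row behind $x$. If $\delta(x)=\infty$, these are all the non-survivors. Otherwise they include every row at or below the trial's highest draw, so the stage shrinks $H$ by a factor of at least $s/3$. After $\ell/8$ successes, no non-survivor remains.

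By Azuma's inequality, the probability of completing $\ell$ long stages with no exceptional event and fewer than $\ell/8$ successes is $e^{-\Omega(\ell)}$. A union bound over the polylogarithmically many calls and stages gives total error $o(1)$.

*The protocol.* Each player first says whether she has a dominated strategy in the full game. If neither does, every strategy survives. Otherwise, by symmetry, suppose some row $i^\circ$ dominates another row. Then $i^\circ$ pays at least 1 against every column.

The row player runs $\mathrm{Cap}(k-2,\beta(i^\circ))$. If this returns a 1-cap, Lemma 2(a) shows that $i^\circ$ is not behind $\beta(i^\circ)$. Since $\delta(i^\circ)\le\delta(\beta(i^\circ))$, the row $i^\circ$ is a survivor, and she announces it. In either case, the output is the announced row together with its best response.

For $k=2$ this is deterministic and uses $O(\log n)$ bits. For $k\ge3$ it uses $O(\ell^{k-3}\log^2n)$ bits. ■

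### 4.2. The lower bound

We first construct a search problem with $m=k-2$ nested levels, and then turn it into a game. At each level above the first, learning one more symbol of a secret requires solving a fresh instance of the level below. Nested searches also underlie the query lower bound of Etessami et al. (2020) for Tarski fixed points. The difficulty here is to spend only one payoff value per level while keeping every discarded strategy dominated. We achieve this by choosing dominators that contain the entire secret.

Fix $m\ge1$, and set
$$L=\left\lfloor\frac{\log n}{62m}\right\rfloor,\qquad Q=L^{m+1},\qquad b=\left\lfloor\frac{L}{\log Q}\right\rfloor.$$
Let $\Sigma_1=\{0,1\}$ and $b_1=L$. For $h\ge2$, let $\Sigma_h=\{1,\dots,Q\}$ and $b_h=b$. Let $Y_0$ have one element, and let $Y_h=\Sigma_h^{b_h}\times Y_{h-1}$. We call the elements of these sets *nodes*.

An instance of order $h$ ranks the nodes of $Y_h$, with ties allowed, and has a unique last node, its *goal*. It also gives each node $y$ a *label* and a function $v_y:Y_h\to\{0,\dots,h\}$.

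**Definition 5** *In the instance of order 0, the only node has an empty label and the zero function. An instance of order $h\ge1$ consists of a* secret *$\sigma\in\Sigma_h^{b_h}$ and instances $I_0,\dots,I_{b_h}$ of order $h-1$.*

*The* phase *$p$ of a node $(a,y)$ is the length of the longest common prefix of $a$ and $\sigma$. Nodes are ranked first by phase, and then by the rank of $y$ in $I_p$. The node is an* exit *if $p<b_h$ and $y$ is the goal of $I_p$.*

- *An exit has label $(p,\mathrm{exit},\sigma_{p+1})$ and function*
$$v_{(a,y)}(a',y')=[a'\text{ begins with }\sigma_1\cdots\sigma_{p+1}].$$
- *Any other node has a label consisting of $p$ and the label of $y$ in $I_p$. Its function is*
$$v_{(a,y)}(a',y')=[a'\text{ begins with }\sigma_1\cdots\sigma_p]\cdot\big(1+v^{I_p}_y(y')\big).$$

The goal consists of $\sigma$ and the goal of $I_{b_h}$. The first $p$ symbols of $\sigma$ can be read from $a$. By induction, a node and its label therefore determine its function, by a rule that does not depend on the instance.

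**Lemma 3** *For every node $e$ other than the goal, there is a node $d(e)$ such that $v_{e'}(d(e))>v_{e'}(e)$ for all nodes $e'$ ranked no earlier than $e$.*

**Proof:** We use induction on the order; order 0 is vacuous. Let $e=(a,y)$ have phase $p$. If $y$ is not the goal of $I_p$, take $d(e)=(\sigma,d^{I_p}(y))$. Otherwise take $d(e)=(\sigma,y)$.

Suppose $e'$ has a later phase, or is an exit of phase $p$. Its function tests at least $p+1$ symbols of $\sigma$. It is therefore 0 at $e$ and at least 1 at $d(e)$.

Otherwise $e'=(a',y')$ is a non-exit of phase $p$, and $y'$ is ranked no earlier than $y$ in $I_p$. If $y$ were the goal of $I_p$, we would have $y'=y$ and hence $p=b_h$, making $e$ the goal. So $y$ is not the goal of $I_p$. Both $a$ and $\sigma$ pass the prefix test, and the claim follows from the induction hypothesis. ■

Let $T=L(b+1)^{m-1}$.

**Lemma 4** *Choose all the secrets in an instance of order $m$ independently and uniformly. An algorithm that reads at most $t$ labels reads the label of the goal with probability at most $2t/T+tm/Q$.*

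**Proof:** We may assume that the algorithm is deterministic. Call the order-1 subinstances *leaves*. They are indexed by tuples $(p_m,\dots,p_2)\in\{0,\dots,b\}^{m-1}$, which we order lexicographically. Their secrets contain $T$ bits in total.

We disclose the secrets gradually, keeping a *current leaf*, which is initially the first one. Let $\sigma^m,\dots,\sigma^1$ be the secrets on the path to the current leaf. The disclosed information consists of:

- all secrets of subinstances lying entirely before the current leaf;
- the first $p_h$ symbols of $\sigma^h$, for each $h\ge2$;
- a prefix of $\sigma^1$.

For $h\ge2$ with $p_h<b$, call symbol $p_h+1$ of $\sigma^h$ *pending*.

When the algorithm queries a node $(a_m,\dots,a_1)$, we disclose $\sigma^1$ up to and including its first disagreement with $a_1$, or entirely if there is none. If all of $\sigma^1$ is now known, we move to the next leaf, if there is one. This move discloses the pending symbol with the least $h$.

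Call the query *lucky* if, when it is made, some $a_h$ matches the pending symbol of $\sigma^h$ in that symbol's position. We claim that the label of an unlucky query is determined by the information disclosed after it. For such a query, the common prefix of $a_h$ and $\sigma^h$ has length at most $p_h$ for every $h\ge2$. There are three cases.

- It is shorter than $p_h$ for some $h$. Take the largest such $h$. The query then enters a fully disclosed subinstance. If it is an exit at order $h$, its label shows a disclosed symbol. It is not an exit at any higher order, because $a_h\ne\sigma^h$.
- The query reaches the current leaf and $a_1\ne\sigma^1$. Its label is determined by the current leaf's index and the first disagreement.
- The query reaches the current leaf and $a_1=\sigma^1$. It is then the goal, or an exit at the least $h$ with $p_h<b$. In the latter case, its label shows the symbol just disclosed.

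This proves the claim. Now consider a modified run in which every query is answered by the rule for unlucky queries, extended arbitrarily where that rule is undefined. The modified run makes the same queries as the true run, up to and including the first lucky one.

In the modified run, answers depend only on disclosed information, so the undisclosed symbols remain independent and uniform. Each query is therefore lucky with probability at most $m/Q$. Each query also discloses at most two new leaf bits in expectation.

Finally, suppose the goal is queried. If some $p_h<b$, then for the largest such $h$ we have $a_h=\sigma^h$, and the query is lucky. Otherwise the current leaf is the last one, and after the query all $T$ leaf bits have been disclosed. The union bound and Markov's inequality give the result. ■

**Theorem 3** *For fixed $k\ge3$, $R(sol_k)$ is $\Omega\big((\log n)^{k-1}/(\log\log n)^{k-3}\big)$.*

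**Proof:** Let $m=k-2$, $Y=Y_m$ and $N=|Y|$. Then $2^L\le N\le2^{mL}\le n^{1/62}$. There are only polylogarithmically many possible labels, so we can encode them in a field $F$ of characteristic 2 with $|F|\le N$. Choose $\Lambda=F^d$ of size $M$ with $N^{60}\le M\le N^{61}$.

For $y\in Y$ and $\zeta\in F$, let $V_{y,\zeta}$ be the function that $y$ has when its label is $\zeta$. If that label is impossible for $y$, let $V_{y,\zeta}=0$.

Given $x\in\Lambda^Y$ for the row player and $w\in\Lambda^Y$ for the column player, define a game with both strategy sets equal to $Y\times\Lambda$:
$$u_r\big((y,\xi),(y',\omega)\big)=[\xi=x_y]\cdot\big(1+V_{y',\langle x_{y'},\omega\rangle}(y)\big),$$
$$u_c\big((y,\xi),(y',\omega)\big)=[\omega=w_{y'}]\cdot\big(1+V_{y,\langle\xi,w_y\rangle}(y')\big).$$
Each player's payoffs depend only on her own input, and they lie in $\{0,\dots,k-1\}$. Since $NM\le n$, we can pad each strategy set to size $n$. A padding strategy pays its owner 0. The opponent is paid against it as against some fixed original strategy.

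Suppose $g(x,w)$ is the vector of labels of an instance. The rows $(y,x_y)$ always pay at least 1, and all other rows always pay 0. The same holds for the columns $(y',w_{y'})$. After the strategies that always pay 0 are eliminated, each player has one strategy per node. The payoffs at $(y,y')$ are then $1+v_{y'}(y)$ and $1+v_y(y')$.

By Lemma 3, the earliest-ranked remaining nodes are dominated for both players, unless only the goal remains. So the game is solvable, and its solution identifies the goal.

Suppose a protocol for $sol_k$ uses $c\le10^{-5}\,T\log M$ bits; in particular, $c\le N$. Draw an instance as in Lemma 4, let $z$ be its vector of labels, and draw $(x,w)$ uniformly from $g^{-1}(z)$. Fix the protocol's coins so that it succeeds with probability at least $2/3$ on this distribution.

Lemma 1 gives an algorithm that finds the goal with probability at least $2/3-o(1)$ and reads at most $T/1000$ labels in expectation. Stop it if it tries to read more than $T/100$ labels, and otherwise have it read the label of its output. It now reads the goal's label with probability above $1/2$, using at most $T/100+1$ reads.

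But $T\le L^m=Q/L$, so Lemma 4 bounds this probability by $1/50+o(1)$. This is a contradiction. Hence
$$R(sol_k)=\Omega(T\log M)=\Omega\!\left(\log^2n\,\Big(\frac{\log n}{\log\log n}\Big)^{k-3}\right).\qquad■$$

Thus $sol_k$ and $surv_k$ have the same randomized complexity, up to a constant factor. To translate this into learning time, suppose that the players play repeatedly, observe each other's actions, and have no other means of communication. A procedure *learns in $t$ rounds* if, with probability at least $2/3$, they play the solution from round $t$ onward.

**Corollary 1** *For fixed $k\ge3$, the optimal worst-case number of rounds for learning in solvable $k$-valued games is $\Theta\big((\log n)^{k-2}/(\log\log n)^{k-3}\big)$.*

**Proof:** A round can be simulated with $2\lceil\log n\rceil$ bits, so Theorem 3 gives the lower bound.

For the upper bound, each player uses her first action to indicate whether she has a dominated strategy. This determines who runs the procedure of Theorem 2. From then on, the other player best-responds to the previous action, so each request takes at most two rounds. At the end, the first player repeats her announced strategy forever. ■

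### 4.3. Deterministic protocols

The $\Theta(n\log n)$ bound for deciding solvability concerns deterministic protocols. We now show that finding is exponentially easier in that same model.

**Theorem 4** *$D(surv_k)$ is at most $(k\log n)^{O(k)}$.*

**Proof:** We replace caps by mixed strategies. For a distribution $q$ on columns, let $\mathrm{val}(q)=\max_iu_r(i,q)$. Call $q$ *sparse* if it is uniform on a multiset of $S$ columns. For a suitable $S=O(k^2\log n)$, sampling shows that every $q$ has a sparse approximation, using only columns in its support, that changes each row's payoff by at most $1/8$ (Althöfer, 1994).

We construct a procedure $\mathrm{Mix}(r,j)$. It either announces a surviving row, or returns a sparse $q$ on columns of depth at least $\delta(j)$ with $\mathrm{val}(q)\le k-1-r/2$. For $r=0$, it returns the point mass on $j$.

To define $\mathrm{Mix}(r+1,j)$, let $h=k-1-r/2$ and $H(q)=\{i:u_r(i,q)>h-1\}$. As in Lemma 2(a), if $\mathrm{Mix}(r,j')$ returns $q$, then no row of $H(q)$ is behind $j'$.

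Given a distribution $p$ on rows, the row player chooses a set $P$ of $O(S\log n)$ rows that meets $H(q)$ for every sparse $q$ with $p(H(q))>1/4$. Such a set exists, by sampling from $p$ and a union bound over the at most $n^S$ sparse distributions. She sets $q=\mathrm{Mix}(r,j)$. While $p(H(q))>1/4$, she picks $i\in P\cap H(q)$ and replaces $q$ by $\mathrm{Mix}(r,\beta(i))$.

The picked rows have depth at least $\delta(j)$. Each one after the first is a survivor or is strictly deeper than its predecessor. So a row picked twice is a survivor, and she announces it. Otherwise the loop ends after at most $|P|$ picks, with a $q$ such that $u_r(p,q)\le h-3/4$.

She repeats this for the distributions $p$ generated by multiplicative weights against the resulting $q$'s. After $O(k^2\log n)$ iterations, her average regret is at most $1/8$ (Freund & Schapire, 1999). The average of the $q$'s then has value at most $h-5/8$. She returns a sparse approximation of this average, which has value at most $h-1/2$.

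Each call makes $O(k^4\log^3n)$ requests and recursive calls. Payoffs are nonnegative, so $\mathrm{Mix}(2k-1,j)$ cannot return, whatever $j$ is. It therefore announces a surviving row, whose best response also survives. ■

## 5. Games with arbitrary payoffs

By Theorem 3, no polylogarithmic bound is possible once the number of payoff values tends to infinity. Without any restriction on the payoffs, the complexity is linear.

**Definition 6** *The problem $sol$ is to find the solution of a solvable $n\times n$ game with real payoffs.*

**Theorem 5** *$R(sol)$ is $\Theta(n)$. The lower bound holds for $n$-valued games.*

**Proof:** For the upper bound, each player selects one best response to each opposing strategy. This gives her a set of $n$ strategy pairs. A pair in both sets is a Nash equilibrium, so it survives. Conversely, best responses to survivors survive, so the solution lies in both sets. Theorem 1(b) finds it with $O(n)$ bits.

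For the lower bound, identify the strategies with $\mathbb Z_n$, and give the players sets $X,Y\subseteq\mathbb Z_n$. Let $f_X(j)=j$ if $j\in X$, and $f_X(j)=j+1$ otherwise. Define $f_Y$ in the same way. We use payoffs in the pattern of a Condorcet cycle:
$$u_r(i,j)=(i-f_X(j)-1)\bmod n,\qquad u_c(i,j)=(j-f_Y(i)-1)\bmod n.$$
Against column $j$, row $f_X(j)$ is the best response, and every other row $i$ is beaten by row $i+1$. Hence $\mathrm{Row}_{t+1}=f_X(\mathrm{Col}_t)$. Similarly, $\mathrm{Col}_{t+1}=f_Y(\mathrm{Row}_t)$.

Suppose $X\cap Y=\{a\}$. When $f_X$ and $f_Y$ are applied alternately, each application advances a point by 0 or 1. The point $a$ never moves, and no other point stays in place twice in succession. So every point reaches $a$, and the game is solvable with solution $(a,a)$.

The players can therefore run a protocol for $sol$, stopping at its communication bound, and test whether the output row lies in both sets. This solves the problem in Theorem 1(a). ■

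The same proof works with payoffs $u_r(i,j)=[i=f_X(j)]$ and $u_c(i,j)=[j=f_Y(i)]$ if mixed strategies may dominate. A row outside $f_X(\mathrm{Col}_t)$ is then dominated by the uniform mixture. So with mixed dominators, even two payoff values require $\Omega(n)$ bits. The restriction to pure dominators in Section 4 is essential, although it makes no difference to the deterministic complexity of deciding solvability.

## 6. Conclusions and future research

Finding the solution of a dominance-solvable game behaves quite differently from recognizing such a game. With a fixed number $k\ge3$ of payoff values, it takes $\Theta((\log n)^{k-1}/(\log\log n)^{k-3})$ bits with randomization, however long the elimination process is. The resulting lower bound on rounds of play is achieved by a procedure in which one player only best-responds. With arbitrary payoffs, the problem takes $\Theta(n)$ bits.

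Several questions remain. For fixed $k\ge3$, Theorems 3 and 4 place the deterministic complexity at $(\log n)^{\Theta(k)}$, but they do not determine the exponent. We also do not know how quickly $k$ must grow with $n$ before the complexity becomes polynomial in $n$. Finally, our protocol relies on a single opponent whose best response is always at least as deep as the strategy it answers. With three or more players this step fails, and an exact bound would need a new argument.
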